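# Optimal Unbiased Path Estimation for Reversible Molecular Dynamics via Two-Sided Twisting

Claude

*Autonomous unpublished manuscript*

## Abstract

When a transition kernel can be sampled but not evaluated, twisted Sequential Monte Carlo (SMC) has a variance floor that survives the optimal twist and grows with the horizon $T$. We ask whether equilibrium frames can lower this floor. For reversible dynamics started from a reweighted equilibrium law they can, and we determine by how much. We construct an estimator of any bounded path expectation that is exactly unbiased for every reversible kernel and needs no smoothness. Its asymptotic variance matches a lower bound for all adaptive unbiased algorithms, which we prove for lazy or uniformly ergodic kernels. For overdamped Langevin dynamics, at a lag that resolves the negative curvature of the potential, it estimates the transition probability from a set to its complement with relative variance at most $(80+o(1))/N$ after $N$ single-step simulator calls. The constant does not depend on the dimension, the set or the horizon. Without detailed balance, or with a fixed initial frame, the worst-case cost remains of order $T^2$ for every positive twist error, however small.

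## 1. Introduction

Kinetic questions about a molecule, such as how often it changes conformation and by which route, concern the reweighted path law

$$Q(dx_{0:T})=\frac1Z\,r(x_{0:T})\,\pi(dx_0)\prod_{t=1}^TP(x_{t-1},dx_t).\tag{1}$$

Here $\pi$ is the Boltzmann law, $P$ is the transition kernel, and the reward $r$ includes any restriction of the initial frame to a basin. Transition probabilities are values of $Z$, and expectations under $Q$ are ratios of two such values.

Jiang (2026) treats path conditioning when transitions can only be sampled and equilibrium frames are plentiful. That work uses nested SMC with $K$ particles and $M$ inner samples, and splits the variance at step $t$ into $R_t+D_t/M$. The optimal twist removes $R_t$. It leaves $D_t$, the mean $\chi^2$-divergence of the conditioned transition from the reference one. A run makes $N=KMT$ simulator calls, so even with this twist its asymptotic relative variance is

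$$\frac TN\sum_{t=1}^TD_t.\tag{2}$$

The sum is at least the relative entropy of the conditioned dynamics with respect to the reference. Under dense observations, (2) has order $T^2/N$.

The equilibrium frames in Jiang (2026) serve to improve the sampler for $P$, which does not affect (2). We ask: *can equilibrium frames lower the floor itself, and how far?*

They allow a simulation to start in the middle of a path. Under detailed balance, the inner samples drawn at a frame are also samples of its predecessor. A nested sampler can therefore check a twist for the past as well as one for the future. Only the product of the two errors requires multi-step simulation, and we show that its cost becomes negligible as the twists improve.

Throughout, the state space $E$ is standard Borel and $T\ge2$. We count simulator calls and treat static computations with $\pi$ as free. Sections 4–6 give a finite-budget bound for given twists, the optimal constant for arbitrary rewards, and a universal bound on that constant for transition probabilities. Compared with Jiang (2026), we add detailed balance and replace the fixed initial frame by a reweighted equilibrium one. Section 7 shows that both changes are needed.

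## 2. Related Work

Sharp variance floors are known within classes of forward particle methods. Chraibi et al. (2021) find the best potentials for multinomial SMC, and Webber et al. (2020) find the best variance of weighted ensemble for stationary averages. On $n$ states, Cheng & Weare (2024) bound the relative asymptotic variance of temporal-difference estimates of committors and passage times by $O(n^3)$ under connectivity assumptions. They assume neither reversibility nor knowledge of $\pi$. With those assumptions, our bound for transition probabilities does not depend on the size of the state space.

Shooting in both directions from equilibrium frames is the idea behind reactive-flux methods (Chandler, 1978). Trendelkamp-Schroer & Noé (2016) use known equilibrium weights to improve finite Markov state models. Fan et al. (2026) train twists and controlled proposals on reversed relaxations. Their estimator allows point starts but uses likelihood ratios, which a black-box simulator does not supply.

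**Doubly robust estimation vs. exact correction.** Our starting identity is the doubly robust expansion used in off-policy evaluation (Kallus & Uehara, 2020) and, in variational form, in particle transport (Densmore & Larsen, 2003). Its product remainder is usually dropped. The resulting estimator is biased, and is efficient when the two nuisance functions are learned fast enough. Higher-order corrections relax these rate conditions (Robins et al., 2008; Shi et al., 2021). We estimate the whole remainder without bias and need no rate condition.

The spine of our estimator is Rosenbluth sampling (Rosenbluth & Rosenbluth, 1955), which is nested SMC with one particle (Naesseth et al., 2015). Multiplying independent estimates of Bellman residuals goes back to Baird (1995). Our control variates combine those for reversibility (Greenwood & Wefelmeyer, 1999) and known marginals (Bickel et al., 1991). The minimax bounds hide information in a fine random partition, an idea of Robins & Ritov (1997).

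## 3. Estimation Ingredients

Let $\mathcal P$ be the set of kernels for which $\nu(dx,dy)=\pi(dx)P(x,dy)$ is symmetric. A *call* at $x$ returns a fresh draw from $P(x,\cdot)$. Algorithms may randomize and choose the states of their calls adaptively. They may also sample from, and integrate against, bounded reweightings of $\pi$ at no cost. An algorithm is *unbiased* if its mean is $Z$ for every $P\in\mathcal P$.

For bounded $g$ on $E^2$, write $\|g\|_x^2=\int g(x,y)^2P(x,dy)$. Let $\mathcal K$ consist of the functions

$$k(x,y)=k_0(x)+k_1(x,y)-k_1(y,x),\qquad k_0,k_1\text{ bounded}.$$

Their means $\nu(k)=\pi(k_0)$ are known without simulation. Define the seminorm

$$\mathcal C(g)=\inf_{k\in\mathcal K}\int\|g-k\|_x\,\pi(dx).\tag{3}$$

It vanishes on functions of one variable, is unchanged when the arguments of $g$ are swapped, and is at most $\|g\|_{L^2(\nu)}$. We will apply it to

$$g_r(x,y)=\sum_{t=0}^{T-1}\mathbb E[r(x_{0:T})\mid x_t=x,\ x_{t+1}=y],\tag{4}$$

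where the expectation refers to the stationary chain.

We also use the following allocation rule. Suppose independent estimators use $n_i$ calls and have variances $v_i$. Average $\max\{1,\lceil\tau\sqrt{v_i/n_i}\rceil\}$ copies of each and add the averages. As $\tau\to\infty$,

$$\sqrt{\text{calls}\times\text{variance}}\ \longrightarrow\ \sum_i\sqrt{n_iv_i}.\tag{5}$$

## 4. Pass 1: look both ways with given twists

First let $r=\prod_{t=0}^TG_t(x_t)$ with bounded $G_t\ge0$. The optimal twists for the past and the future are

$$\phi_0^*=1,\quad\phi_t^*=P(G_{t-1}\phi_{t-1}^*),\qquad\psi_T^*=1,\quad\psi_t^*=P(G_{t+1}\psi_{t+1}^*).$$

Take bounded, strictly positive approximations $\phi_t,\psi_t$ with $\phi_0=\psi_T=1$. Set

$$F_t=G_t\phi_t,\qquad H_t=G_t\psi_t,\qquad z_t=\pi(\phi_tG_t\psi_t),\qquad g(x,y)=\sum_{t=0}^{T-1}F_t(x)H_{t+1}(y).$$

The two Bellman residuals are $a_t=PF_{t-1}-\phi_t$ and $b_t=PH_{t+1}-\psi_t$. For the optimal twists they vanish and $g=g_r$.

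**Lemma 1 (Two-sided expansion).** *For every $P\in\mathcal P$,*

$$Z=\underbrace{\nu(g)-\sum_{t=1}^{T-1}z_t}_{\text{one-step term}}+\underbrace{\sum_{1\le s\le t\le T-1}\mathbb E\Big[a_s(x_s)\,b_t(x_t)\prod_{i=s}^tG_i(x_i)\Big]}_{\text{remainder}}.\tag{6}$$

Algorithm 1 estimates the two terms separately. For the remainder it grows a *dumbbell*: a spine of frames with $M$ inner samples at each end.

---

**Algorithm 1** Two-Sided Nested Estimator

**Require:** twists; control $k\in\mathcal K$; density $w$ with respect to $\pi$, bounded above and away from zero; positive integers $m,M,n_1,n_2$.

*Edge sample*

1. Draw $x\sim w\pi$ and call at $x$ to get $y$. Set $Y_1=(g-k)(x,y)/w(x)+\pi(k_0)-\sum_{t=1}^{T-1}z_t$.

*Dumbbell sample* (set $Y_2=0$ if a normalizing constant vanishes)

2. Draw $(s,t)$ uniformly from $1\le s\le t\le T-1$. Draw $x_s\sim\phi_sG_s\psi_s\,\pi/z_s$ and set $W=1$.
3. For $i=s,\dots,t-1$, call $m$ times at $x_i$ to get $y^1,\dots,y^m$. Multiply $W$ by $\frac1m\sum_jH_{i+1}(y^j)/\psi_i(x_i)$. Select $x_{i+1}=y^j$ with probability proportional to $H_{i+1}(y^j)$.
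4. With $M$ new calls at $x_s$, form $\hat\alpha=\frac1M\sum_jF_{s-1}(y^j)/\phi_s(x_s)-1$.
5. With $M$ new calls at $x_t$, form $\hat\beta=\frac1M\sum_jH_{t+1}(y^j)/\psi_t(x_t)-1$.
6. Set $Y_2=\binom T2z_sW\hat\alpha\hat\beta$.

**Return** $\hat Z$, the mean of $n_1$ edge samples plus the mean of $n_2$ dumbbell samples, all independent.

---

**Proposition 1 (Unbiasedness).** *Algorithm 1 is unbiased for every choice of its inputs.*

With exact twists, $\hat\alpha\hat\beta$ has variance of order $M^{-2}$ and costs $2M$ calls. Its variance times its cost therefore tends to zero, whereas $D_t/M$ times $M$ stays constant. To quantify this for inexact twists, assume that pointwise

$$\begin{aligned}|a_t|&\le\delta\phi_t,&P(F_{t-1}^2)&\le\kappa\phi_t^2&&(1\le t<T),\\|b_t|&\le\delta\psi_t,&P(H_{t+1}^2)&\le\kappa\psi_t^2&&(0\le t<T).\end{aligned}\tag{7}$$

**Theorem 1 (Finite-budget variance).** *Assume (7) with $0<\delta\le1/T$ and $\kappa\ge1$. Take $m=\lceil\kappa T\rceil$ and $M=\lceil\kappa/\delta^2\rceil$. Algorithm 1 makes at most $n_1+3\kappa n_2/\delta^2$ calls, and*

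$$\operatorname{Var}\hat Z\le\frac V{n_1}+\frac{322\,\delta^4T^4Z^2}{n_2},\qquad V=\int\frac{\|g-k\|_x^2}{w(x)}\,\pi(dx).$$

*Moreover, $\inf_{k,w}\sqrt V\le\mathcal C(g_r)+8\sqrt\kappa\,\delta T^2Z$. Hence suitable $k,w$ and a suitable division of $N$ calls give*

$$\limsup_{N\to\infty}\sqrt{N\operatorname{Var}\hat Z}\le\mathcal C(g_r)+40\sqrt\kappa\,\delta T^2Z.\tag{8}$$

Appendix A contains the proofs.

## 5. Pass 2: look both ways with learned twists, for any reward

The inputs behind (8) depend on $P$. They can be selected from pilot runs, and no convergence rate is needed because Proposition 1 holds for all inputs. The product form of the reward can also be dropped.

**Theorem 2 (Optimal constant).** *Let $r:E^{T+1}\to\mathbb R$ be bounded and measurable.*

*(i) There is a sequence of unbiased algorithms, depending only on $\pi$ and $r$ and using at most $N$ calls, such that for every $P\in\mathcal P$,*

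$$\limsup_{N\to\infty}N\operatorname{Var}_P\hat Z_N\le\mathcal C(g_r)^2.$$

*(ii) Suppose $P\in\mathcal P$ and $I+P$ is invertible on $L^\infty(\pi)$. For every $N$, every unbiased algorithm using at most $N$ calls satisfies*

$$N\operatorname{Var}_P\hat Z\ge\mathcal C(g_r)^2.$$

The budget in (i) includes all learning. The condition in (ii) holds if $P(x,\{x\})$ is bounded below, by a Neumann series. It also holds if $P$ is uniformly ergodic, since $-1$ then lies outside the spectrum. A positive continuous transition density on a torus of torsion angles is one example. The proof is in Appendix B.1.

## 6. Pass 3: look both ways across a barrier

The function $g_r$ is a sum of $T$ terms, so $\mathcal C(g_r)$ might be expected to grow with $T$. For endpoint rewards, the control variates turn each term into a product of two one-step increments. The sum is then controlled by the total dissipation.

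Write $\mathcal E_t(f)=\langle f,(I-P^t)f\rangle_\pi$. We need a local moment condition: for some integer $q\ge0$ and some $\Gamma<\infty$,

$$\big(P[(P^qf)^4]\big)^{1/2}\le\Gamma\,P^{q+1}(f^2)\quad\text{pointwise, for all bounded }f.\tag{9}$$

**Theorem 3 (Endpoint rewards).** *Let $P\in\mathcal P$ be positive semidefinite on $L^2(\pi)$ and satisfy (9). Put $c=2\sqrt{2q}+(q+1)\Gamma$. For $r=f(x_0)h(x_T)$ with $f,h$ bounded,*

$$\mathcal C(g_r)\le c\sqrt{\mathcal E_T(f)\,\mathcal E_T(h)}.$$

*In particular, $\mathcal C(g_r)\le cZ$ when $r=\mathbf 1\{x_0\in A,\ x_T\notin A\}$.*

**Corollary 1 (Constant cost for transition probabilities).** *Let $Z=\mathbb P(x_0\in A,\ x_T\notin A)>0$, for any measurable $A$ and any $T\ge2$. Let $\hat Z_N$ be the estimator of Theorem 2.*

*(a) Let $P$ be overdamped Langevin dynamics at lag $\Delta t$, with generator $\operatorname{div}\nabla-\nabla U\cdot\nabla$ on $\mathbb R^d$ or a closed Riemannian manifold, $U$ smooth and $\pi\propto e^{-U}$. If $\mathrm{Ric}+\nabla^2U\succeq-\rho I$ and $0<\rho\,\Delta t\le1/10$, then*

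$$\limsup_{N\to\infty}\ N\operatorname{Var}(\hat Z_N)/Z^2\le80.$$

*(b) Let $P\in\mathcal P$ be a chain on a countable space with $P(x,x)\ge1/2$ and all nonzero entries at least $p$. Then the same limit is at most $1/p$.*

The estimator is not told that the simulator is a diffusion, and it stays unbiased for any other reversible simulator. Dividing by the static quantity $\pi(A)$ gives the conditional transition probability with the same relative variance. Appendix B.2 has the proofs.

## 7. A Solvable Benchmark

We now remove the two added assumptions one at a time, on a version of the upsampling task of Jiang (2026). States are $x=(\sigma,\zeta)\in\{\pm1\}\times[0,1)$, the law $\pi$ is uniform, and $T=2n\ge4$. Every second frame is observed:

$$r=\prod_{i=1}^n\big(1+\sigma_{2i}/2\big).$$

Let $\mathcal S_\delta$ contain the $\pi$-invariant kernels with $|P\sigma|\le2\delta$ and $|P^*\sigma|\le2\delta$, where $P^*$ is the time reversal. For these kernels the constant twists have Bellman residuals at most $\delta$ in both directions. For a class of kernels, define

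$$\mathcal R=\liminf_{N\to\infty}\ N\,\inf_{\hat Z}\,\sup_P\ \mathbb E_P(\hat Z-Z)^2.$$

The infimum is over all algorithms with at most $N$ calls, biased or not.

**Theorem 4 (Both assumptions are needed).** *For $0<\delta\le1/T$, the following hold up to absolute constants.*

| | Kernels | Initial frame | $\mathcal R$ |
|---|---|---|---|
| (a) | $\mathcal S_\delta\cap\mathcal P$ | $x_0\sim\pi$ | $\Theta(\delta^2T^4)$ |
| (b) | $\mathcal S_\delta$ | $x_0\sim\pi$ | $\Theta(T^2)$ |
| (c) | $\mathcal S_\delta\cap\mathcal P$ | fixed | $\Theta(T^2)$ |

Row (a) shows that the dependence $\delta T^2$ in (8) is minimax sharp. In rows (b) and (c), no positive level of twist error is small enough to improve on the order of (2), although $\pi$ is fully known. The proof is in Appendix C.

## 8. Conclusion

With equilibrium frames and a reversible simulator, the floor (2) of twisted SMC is replaced by the one-step quantity $\mathcal C(g_r)^2/(NZ^2)$. For transitions from a set to its complement under Langevin dynamics at a resolved lag, this is at most $80/N$.

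The results have limits. They concern estimation rather than the generation of trajectories, and the uncounted static work can be substantial. The convergence in Theorem 2(i) and Corollary 1 is not uniform in the problem, so finite budgets call for Theorem 1 and accurate twists. Detailed balance must also hold exactly, which an unconstrained learned diffusion model does not ensure. Theorem 4 gives a quantitative reason to build it into such models.

---

The proofs are in three appendices:

- Appendix A analyzes Algorithm 1.
- Appendix B identifies the optimal constant and bounds it for endpoint rewards.
- Appendix C solves the benchmark.

## A. Proofs for Section 4

### A.1. Unbiasedness

*Proof of Lemma 1.* Let $S_t=\pi(\phi_t^*G_t\psi_t)$, so that $S_T=Z$. Since $P$ is self-adjoint,

$$S_{t+1}=\langle P(G_t\phi_t^*),H_{t+1}\rangle_\pi=\langle G_t\phi_t^*,PH_{t+1}\rangle_\pi.$$

Thus $S_1=\langle F_0,PH_1\rangle_\pi$. With $\eta_t=\phi_t^*-\phi_t$, we also have

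$$S_{t+1}-S_t=\pi(\phi_t^*G_tb_t)=\langle F_t,PH_{t+1}\rangle_\pi-z_t+\pi(\eta_tG_tb_t).$$

Summing over $1\le t<T$ expresses $Z$ as the one-step term plus $\sum_t\pi(\eta_tG_tb_t)$. Now $\eta_0=0$ and $\eta_t=a_t+P(G_{t-1}\eta_{t-1})$. The reversed chain also has kernel $P$, so this recursion unrolls to

$$\eta_t(x_t)=\sum_{s=1}^t\mathbb E\Big[a_s(x_s)\prod_{i=s}^{t-1}G_i(x_i)\,\Big|\,x_t\Big].$$

Substitution gives (6). □

*Proof of Proposition 1.* The mean of $Y_1$ is the one-step term because $\nu(k)=\pi(k_0)$.

Let $W_i$ be the factor introduced at step $i$ of Line 3. Its numerator cancels the denominator of the selection probability. Hence, for $\varphi\ge0$,

$$\mathbb E[W_i\,\varphi(x_{i+1})\mid\text{past}]=P(H_{i+1}\varphi)(x_i)/\psi_i(x_i).\tag{10}$$

On iterating (10), the twists telescope. Given $(s,t)$,

$$z_s\,\mathbb E_{\rm alg}[W\varphi(x_{s:t})]=\mathbb E\Big[\phi_s(x_s)\,\psi_t(x_t)\,\varphi(x_{s:t})\prod_{i=s}^tG_i(x_i)\Big].\tag{11}$$

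The product $|\hat\alpha\hat\beta|\,\phi_s(x_s)\psi_t(x_t)$ is bounded, so (11) shows that $Y_2$ is integrable. Given Lines 2–3, the variables $\hat\alpha$ and $\hat\beta$ are independent, with means $(a_s/\phi_s)(x_s)$ and $(b_t/\psi_t)(x_t)$. Apply (11) to the product of these means and average over the $\binom T2$ pairs. The result is the remainder in (6). □

**Remark (Frames only).** Suppose $\pi$ is available only through independent frames. Replace each integral by a batch average. Replace each reweighted draw by a selection from a batch, with the batch mean of the weights in place of its normalizing constant. Identity (10), with $\pi$ in place of $P(x_i,\cdot)$, shows that the estimator remains unbiased.

### A.2. Variance

*Proof of Theorem 1.* Induction from (7) gives

$$(1-\delta)^t\le\phi_t^*/\phi_t\le(1+\delta)^t\quad(t<T),\qquad(1-\delta)^{T-t}\le\psi_t^*/\psi_t\le(1+\delta)^{T-t}.\tag{12}$$

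Since $Z=\pi(\phi_t^*G_t\psi_t^*)$ and $(1-1/T)^T\ge1/4$, we have $z_t\le4Z$ for $t<T$.

**Dumbbell samples.** Each $W_i$ has conditional second moment at most

$$(1+\delta)^2+\kappa/m\le(1+1/T)^3.$$

Hence $\mathbb E[W^2\mid s,t]\le e^3$. Given Lines 2–3, each of $\hat\alpha,\hat\beta$ has second moment at most $\delta^2+\kappa/M\le2\delta^2$. By their conditional independence,

$$\mathbb EY_2^2\le\tfrac14T^4\cdot16Z^2\cdot e^3\cdot4\delta^4\le322\,\delta^4T^4Z^2.$$

The number of calls is at most

$$(T-2)(\kappa T+1)+2\kappa/\delta^2+2\le\kappa T^2+2\kappa/\delta^2\le3\kappa/\delta^2.$$

**Edge samples.** The random part of $Y_1$ has second moment $V$. Taking $w\propto\|g-k\|_x+\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $\inf_{k,w}\sqrt V\le\mathcal C(g)$.

The $t$-th term of $g_r$ is $(G_t\phi_t^*)(x)\,(G_{t+1}\psi_{t+1}^*)(y)$. By (12), it differs from $F_t(x)H_{t+1}(y)$ by a relative error of at most $e^{\delta T}-1\le2\delta T$. Therefore

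$$\mathcal C(g-g_r)\le2\delta T\sum_{t<T}\pi\Big(F_t\sqrt{P(H_{t+1}^2)}\Big)\le2\delta T\sqrt\kappa\sum_{t<T}z_t\le8\sqrt\kappa\,\delta T^2Z.$$

Finally, (5) and $8+\sqrt{3\cdot322}<40$ give (8). □

## B. The Optimal Variance

### B.1. Proofs for Section 5

*Proof of Theorem 2(i).* We construct a countable family of unbiased estimators that contains a nearly optimal one for each $P$, and then select from it.

**An estimator for a fixed kernel.** Fix a countable algebra generating the Borel sets of $E$. Call a function on $E^j$ *elementary* if it is a finite rational combination of indicators of products of sets in this algebra. Under any probability measure, a bounded function is an almost-everywhere limit of uniformly bounded elementary functions. If it is bounded away from zero, they can be chosen uniformly so.

Fix $P$ and $\varepsilon>0$. Choose an elementary $\tilde r$ within $\varepsilon$ of $r$ in $L^2$ of the stationary path law. Conditional expectation contracts $L^2$, so

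$$\mathcal C(g_{\tilde r})\le\mathcal C(g_r)+T\varepsilon.$$

Using $\mathbf 1_B=(1+\mathbf 1_B)-1$, write $\tilde r$ as a finite sum $\sum_ic_ir_i$ of product rewards whose factors take values in $\{1,2\}$. Give each $r_i$ its optimal twists under $P$. These lie in $[1,2^T]$, so (7) holds with a fixed $\kappa$ and every $\delta>0$.

Keep these twists fixed. For every $P'\in\mathcal P$, with edge law $\nu'$, Lemma 1 splits the expectation of $r$ into three parts:

1. The term $\nu'(g_{\tilde r})$ minus a static constant, where $g_{\tilde r}$ is computed under $P$. We estimate it by edge samples.
2. A linear combination of remainders. We estimate it by dumbbell samples.
3. The expectation of $r-\tilde r$. We estimate it by ordinary trajectories.

Each estimate is unbiased under every $P'$. Under $P$, their values of $\sqrt{\text{calls}\times\text{variance}}$ can be made at most $\mathcal C(g_{\tilde r})+\varepsilon$, $\varepsilon$ and $\sqrt T\varepsilon$, respectively. The second bound uses Theorem 1 with $\delta$ small. By (5), some finite combination has value at most $\mathcal C(g_r)+(T+\sqrt T+3)\varepsilon$.

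**A countable family.** Hold all sample sizes fixed. Replace the twists, $k_0$, $k_1$ and $w$ by elementary approximations, renormalize $w$, and recompute $g$ and the $z_t$. The estimator remains unbiased.

Its variance under $P$ converges to the original variance. To see this, write the initial draw as a density against $\pi$ and sum over the indices selected in Line 3. Each first or second moment becomes a finite sum of integrals over stationary chains indexed by finite trees. Every vertex has law $\pi$ and every edge has law $\nu$. The integrands are uniformly bounded. They depend continuously on the values of the approximated functions at vertices and edges, and on finitely many $\pi$-integrals. Dominated convergence applies.

The estimators with elementary inputs form a list $Y^{(1)},Y^{(2)},\dots$ that does not depend on $P$. Each $Y^{(j)}$ is unbiased, is bounded by some $B_j$, and uses at most $N_j$ calls. Writing $v_j$ for its variance, we have shown that

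$$\inf_jN_jv_j\le\mathcal C(g_r)^2\quad\text{for every }P\in\mathcal P.$$

**Selection.** Let $J\to\infty$ so slowly with $N$ that $J$, and all $N_j$ and $B_j$ with $j\le J$, are at most $\log N$. Run each of the first $J$ estimators $\lfloor\sqrt N\rfloor$ times, using $o(N)$ calls in total. The sample variances satisfy $\mathbb E|\hat v_j-v_j|=O(B_j^2N^{-1/4})$. The index $\hat\jmath$ minimizing $N_j\hat v_j$ therefore satisfies

$$\mathbb E[N_{\hat\jmath}\,v_{\hat\jmath}]\le\min_{j\le J}N_jv_j+O(N^{-1/4}\log^4N).$$

Spend the remaining budget on fresh copies of $Y^{(\hat\jmath)}$ and return their mean. It is unbiased given the pilot, so

$$N\operatorname{Var}\hat Z_N=(1+o(1))\,\mathbb E[N_{\hat\jmath}\,v_{\hat\jmath}].\qquad\square$$

*Proof of Theorem 2(ii).* **An information inequality.** Let $u$ be bounded and $\nu$-almost everywhere symmetric. Suppose $\int u(x,y)P(x,dy)=0$ and $\|u\|_x\le B$ for all $x$. For small $|\theta|$, the kernel $(1+\theta u)P$ lies in $\mathcal P$. The derivative of its $Z$ at $\theta=0$ is $\nu(g_ru)$.

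Pad the algorithm to exactly $N$ calls, at states $X_i$ with responses $X_i'$. The likelihood ratio of its transcript is $\prod_i(1+\theta u(X_i,X_i'))$, a polynomial in $\theta$ with bounded coefficients. Differentiating the unbiasedness identity gives

$$\nu(g_ru)=\mathbb E\Big[\hat Z\sum_iu(X_i,X_i')\Big].$$

The summands are martingale differences with second moments at most $B^2$. By Cauchy–Schwarz,

$$\nu(g_ru)^2\le NB^2\operatorname{Var}_P\hat Z.\tag{13}$$

**The least favorable direction.** By Hahn–Banach, there is a linear functional $\Lambda$ on bounded functions with $|\Lambda|\le\mathcal C$ and $\Lambda(g_r)=\mathcal C(g_r)$. Since $\mathcal C\le\|\cdot\|_{L^2(\nu)}$, it has the form $\Lambda(g)=\nu(ug)$ with $u\in L^2(\nu)$. It vanishes on $\mathcal K$. We may therefore take $u$ symmetric, and $\int u(x,y)P(x,dy)=0$ for almost every $x$.

Put $\bar u_j=u\mathbf 1\{|u|\le j\}$ and $S=\{x:\|\bar u_j\|_x>1\}$. Applying $\Lambda$ to $\mathbf 1_S(x)\bar u_j(x,y)$ gives

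$$\int_S\|\bar u_j\|_x^2\,d\pi\le\int_S\|\bar u_j\|_x\,d\pi.$$

So $\pi(S)=0$, and letting $j\to\infty$ shows $\|u\|_x\le1$ almost everywhere. Consequently $\eta_j(x)=\int\bar u_j(x,y)P(x,dy)$ satisfies $\|\eta_j\|_\infty\le1/j$.

Let $f_j=(I+P)^{-1}\eta_j$, so that $\|f_j\|_\infty\to0$, and define

$$u_j(x,y)=\bar u_j(x,y)-f_j(x)-f_j(y).$$

After setting its rows to zero on a $\pi$-null set, $u_j$ is admissible in (13) with $B=1+2\|f_j\|_\infty$. Since $\nu(g_ru_j)\to\mathcal C(g_r)$, the claim follows. □

### B.2. Proofs for Section 6

Write $(f\otimes h)(x,y)=f(x)h(y)$ and $\mathrm df(x,y)=f(y)-f(x)$. Then $\nu((\mathrm df)^2)=2\mathcal E_1(f)$.

**Lemma 2 (One product).** *Under the assumptions of Theorem 3, $\mathcal C(f\otimes h)\le c\sqrt{\mathcal E_1(f)\mathcal E_1(h)}$ for all bounded $f,h$.*

*Proof.* Let $\tilde f=P^qf$ and $\tilde h=P^qh$, and split

$$f\otimes h=(f-\tilde f)\otimes h+\tilde f\otimes(h-\tilde h)+\tilde f\otimes\tilde h.$$

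Modulo $\mathcal K$, the first term equals $(f-\tilde f)(x)\,\mathrm dh(x,y)$. By Cauchy–Schwarz, its seminorm is at most $\|f-\tilde f\|_{L^2(\pi)}\sqrt{2\mathcal E_1(h)}$. The spectrum of $P$ lies in $[0,1]$, where $(1-\lambda^q)^2\le q(1-\lambda)$. This term therefore contributes at most $\sqrt{2q\,\mathcal E_1(f)\mathcal E_1(h)}$. The second term obeys the same bound, by swapping its arguments and using $\mathcal E_1(\tilde f)\le\mathcal E_1(f)$.

Modulo $\mathcal K$, the third term equals $-\frac12\,\mathrm d\tilde f\,\mathrm d\tilde h$. For each fixed $x$, apply (9) to $f$ minus the constant $\tilde f(x)$. Integrating over $x$ gives

$$\int\|\mathrm d\tilde f(x,\cdot)\|_{L^4(P(x,\cdot))}^2\,\pi(dx)\le\Gamma\big\langle f,(I-2P^{2q+1}+P^{2q})f\big\rangle_\pi\le(2q+2)\Gamma\,\mathcal E_1(f).$$

The last step uses $1-2\lambda^{2q+1}+\lambda^{2q}=(1-\lambda^{2q})+2\lambda^{2q}(1-\lambda)$. The same estimate holds for $h$. Cauchy–Schwarz, first in $y$ and then in $x$, bounds the seminorm of the third term by $(q+1)\Gamma\sqrt{\mathcal E_1(f)\mathcal E_1(h)}$. □

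*Proof of Theorem 3.* By reversibility, $g_r=\sum_{t<T}P^tf\otimes P^{T-1-t}h$. On $[0,1]$ we have $\sum_{t<T}\lambda^{2t}(1-\lambda)\le1-\lambda^T$, so

$$\sum_{t<T}\mathcal E_1(P^tf)\le\mathcal E_T(f),$$

and likewise for $h$. Lemma 2 and Cauchy–Schwarz in $t$ give the first claim. For $f=\mathbf 1_A$ and $h=1-f$,

$$\mathcal E_T(h)=\mathcal E_T(f)=\pi(A)-\mathbb P(x_0\in A,\ x_T\in A)=Z.\qquad\square$$

*Proof of Corollary 1.* (a) We use local hypercontractivity (Bakry et al., 2012, Theorem 3.1 of the arXiv version). For a diffusion semigroup $(\mathsf P_t)$ satisfying the curvature condition $CD(-\rho,\infty)$, it states that

$$\big(\mathsf P_s[(\mathsf P_{t-s}f)^{q_2}]\big)^{1/q_2}\le\big(\mathsf P_t[f^{q_1}]\big)^{1/q_1}\quad\text{if}\quad\frac{q_2-1}{q_1-1}=\frac{1-e^{-2\rho t}}{1-e^{-2\rho s}},$$

for $0<s<t$, $1<q_1<q_2$ and positive $f$. It extends from smooth to bounded measurable $f$ by approximation in $L^{q_1}(\mathsf P_t(x,\cdot))$ and Fatou's lemma. Our hypothesis on $\mathrm{Ric}+\nabla^2U$ is this curvature condition.

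Take $s=\Delta t$, $t=4\Delta t$ and $q_1=2$. Then

$$q_2-1\ge1+e^{-0.2}+e^{-0.4}+e^{-0.6}>3.$$

Applying the inequality to $|f|$ gives (9) with $q=3$ and $\Gamma=1$. The kernel $P=\mathsf P_{\Delta t/2}^2$ is positive semidefinite, and $c^2=(4+2\sqrt6)^2<80$. Theorems 2(i) and 3 complete the proof.

(b) Laziness makes $P$ positive semidefinite. Whenever $P(x,y)>0$, we have $f(y)^2\le P(f^2)(x)/p$. Thus $P(f^4)\le(P(f^2))^2/p$, which is (9) with $q=0$ and $\Gamma=p^{-1/2}$. □

## C. Proofs for Section 7

### C.1. Hidden labels

A *labelled model* consists of a positive law $\mu$ on pairs $(\sigma,\ell)\in\{\pm1\}^2$, with $\sigma$ uniform, and a transition matrix $\mathsf K$ preserving $\mu$. In the fixed-frame problem, it also has a separate row that is used at $x_0$.

Its *ideal simulator* remembers a hidden label for every point it has met. When called at a new point $(\sigma,\zeta)$, it first draws that point's label from $\mu(\cdot\mid\sigma)$. It then draws $(\sigma',\ell')$ from the appropriate row and $\zeta'$ uniformly. It returns $(\sigma',\zeta')$ and records the label $\ell'$ for that point.

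**Lemma 3 (Realizing hidden labels).** *Fix a labelled model, an algorithm with $N$ calls, and $\varepsilon>0$. There is a random $\pi$-invariant kernel on $E$ with the following properties. Each realization has the same $Z$ as the labelled model, satisfies the same bounds on $P\sigma$ and $P^*\sigma$, and is reversible if $\mathsf K$ is. The transcript law, averaged over the kernel, is within $\varepsilon$ in total variation of the ideal transcript law.*

*Proof.* For each sign $\sigma$, divide $[0,1)$ into $J$ equal cells. Give each cell an independent uniform shift $\omega\in[0,1)$. Label $(\sigma,\zeta)$ by $+1$ if the fractional part of $J\zeta+\omega$ is below $\mu(+1\mid\sigma)$, and by $-1$ otherwise. Let $\xi(x)$ be the sign and label of $x$. For every choice of shifts, $\xi$ has law $\mu$ under $\pi$. Define

$$P(x,dy)=\frac{\mathsf K(\xi(x),\xi(y))}{\mu(\xi(y))}\,\pi(dy),$$

using the separate row at $x_0$ if there is one. That row does not affect invariance or reversibility, because $\pi(\{x_0\})=0$. The process $\xi(x_t)$ is the labelled chain, which proves the claims about each realization.

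Take as reference the transcript law in which all responses are independent draws from $\pi$. The averaged transcript has density

$$\mathbb E_\omega\prod_{i=1}^N\frac{\mathsf K(\xi(X_i),\xi(X_i'))}{\mu(\xi(X_i'))}.$$

The ideal density is the same expression, with independent labels of law $\mu(\cdot\mid\sigma)$ at the distinct points of the transcript. The two densities agree whenever distinct points lie in distinct cells, and both are at most $(\min\mu)^{-N}$. The reference probability that two distinct points share a cell tends to zero as $J\to\infty$. □

**Lemma 4 (Two-point bound).** *Consider labelled models indexed by $\theta$ near $\theta_0$, whose realizations lie in the class under study and whose $Z(\theta)$ is differentiable. Suppose that for every algorithm with $N$ calls, the ideal transcripts at $\theta$ and $\theta_0$ have KL divergence at most $N\mathcal I(\theta-\theta_0)^2$. Then*

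$$\mathcal R\ge Z'(\theta_0)^2/(32\,\mathcal I).$$

*Proof.* Take $\theta=\theta_0+(2N\mathcal I)^{-1/2}$. By Pinsker's inequality, the ideal transcripts are within $1/2$ in total variation. By Lemma 3, the two averaged transcript laws are within $1/2+2\varepsilon$. Under at least one of them, the error is at least $|Z(\theta)-Z(\theta_0)|/2$ with probability at least $1/4-\varepsilon$. Letting $\varepsilon\downarrow0$ bounds the worst-case mean squared error below by $(Z(\theta)-Z(\theta_0))^2/16$. Multiply by $N$ and let $N\to\infty$. □

### C.2. The three rates

*Proof of Theorem 4.* **Upper bounds.** Take constant twists and $\kappa=9/4$. In (a), condition (7) holds and $Z\le e$. Of any two consecutive $G_t$, one equals $1$, so $g\in\mathcal K$. Choosing $k=g$ makes $V=0$, and Theorem 1 gives $\mathcal R=O(\delta^2T^4)$.

In (b) and (c), run Line 3 of Algorithm 1 from time $0$ to time $T$ with $m=\lceil\kappa T\rceil$. By (10), the weight $W$ has mean $Z$. As in Appendix A.2, $\mathbb EW^2\le e^3$. Neither fact uses reversibility. Each run makes at most $3T^2$ calls, so $\mathcal R=O(T^2)$.

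For the lower bounds we apply Lemma 4 at $\theta_0=\delta\le1/4$. If two random signs have means $b,b'\in[-\frac12,\frac12]$, their KL divergence is at most their $\chi^2$-divergence. Hence

$$\mathrm{KL}\le\tfrac43(b-b')^2.\tag{14}$$

**Lower bound (a).** Let $\mu(\sigma,\ell)=(1+\theta\sigma\ell)/4$. A transition keeps $\ell$ and redraws $\sigma$ with mean $\theta\ell$. This chain is reversible, with $|P\sigma|=\theta$, and

$$Z(\theta)=\tfrac12\big[(1+\theta/2)^n+(1-\theta/2)^n\big],\qquad Z'(\delta)\ge\tbinom n2\,\delta/2.$$

Revealing the labels can only increase the KL divergence. Each call then produces at most two new signs, a label and a response, each with mean $\pm\theta$. By (14) we may take $\mathcal I=8/3$. This gives $\mathcal R=\Omega(\delta^2T^4)$.

**Lower bound (b).** Let $\mu$ be uniform and

$$\mathsf K\big((\sigma,\ell),(\sigma',\ell')\big)=\tfrac14(1+\delta\ell\sigma')(1+\theta\sigma\ell').$$

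This matrix preserves $\mu$, with $|P\sigma|=\delta$ and $|P^*\sigma|=\theta$. The signs $\sigma_2,\sigma_4,\dots$ form a symmetric two-state chain with correlation $\delta\theta$. Expanding the reward shows that $Z$ is a polynomial in $\delta\theta$ with nonnegative coefficients. Adjacent pairs contribute $(n-1)\delta\theta/4$, so $Z'(\delta)\ge(n-1)\delta/4$.

This time the labels stay hidden. Given the visible transcript, they are independent. The label of a point has prior mean $b=\theta\sigma_{\rm parent}$ if the simulator returned that point, and $b=0$ otherwise. Each earlier response $\sigma'$ from the point contributes a likelihood factor $1+\delta\ell\sigma'$. The next sign returned from it therefore has conditional mean

$$\delta\tanh(\operatorname{artanh}b+s),\tag{15}$$

where $s$ depends on the transcript but not on $\theta$. For $|\theta|\le1/2$, this expression is $\frac43\delta$-Lipschitz in $\theta$. By (14) and the chain rule for KL divergence, we may take $\mathcal I=3\delta^2$. The factor $\delta^2$ cancels in Lemma 4, giving $\mathcal R\ge(n-1)^2/1536$.

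**Lower bound (c).** Use the reversible model of (a), with its parameter fixed at $\delta$. At $x_0$, draw a new label $\ell$ with mean $\theta$, and then a sign with mean $\delta\ell$. The realizations lie in $\mathcal S_\delta\cap\mathcal P$, and

$$Z(\theta)=\tfrac{1+\theta}2(1+\delta/2)^n+\tfrac{1-\theta}2(1-\delta/2)^n,\qquad Z'(\theta)\ge n\delta/2.$$

The points of a transcript fall into families that share a label. A call at $x_0$ starts a family with prior mean $b=\theta$. A call at any other new point starts one with $b=\delta\sigma$. Every returned sign has mean $\delta$ times its family's label. Thus (15) applies to each family, and again we may take $\mathcal I=3\delta^2$. Lemma 4 gives $\mathcal R\ge n^2/384$. □
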